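\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{restated}{Theorem \ref{thm:overlap}}

\title{Counting Pairs Suffices for the\\ Topological Overlap Bound in Magnitude Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large neural networks are routinely compressed by deleting their smallest weights. Balwani and Krzyston offered a topological reason why this does little harm: the largest weights of a layer overlap, in expectation, with the maximum spanning tree that determines its zeroth-order persistent homology. Their proof follows the filtration edge by edge and tracks the vertices that are still isolated. In this work we prove their bound in full by a single count, of the pairs of large weights that share a row of the weight matrix. The argument needs no greedy algorithm and no conditioning. It replaces their sum by a larger closed form, gives an expected overlap above $1/4$ for every shape of layer, and remains valid under a weaker assumption on the weights.
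\end{abstract}

\section{Introduction}

Deep neural networks (DNNs) owe much of their success in vision, language and the sciences to their size, which also makes them costly to store and run. \emph{Pruning} lowers this cost by removing weights, and the most familiar rule, magnitude pruning (MP), removes the smallest ones \citep{han,frankle}. Since MP pays no attention to how the weights are arranged, it is natural to ask how much of a network's structure survives it.

\subsection{Related Work}

One measure of that structure is neural persistence \citep{rieck}, which depends only on the maximum spanning tree (MST) of each layer. The main theorem of \citet[Theorem~3.3]{bk} is a lower bound on the expected fraction of the MST that MP retains. Its proof reveals the edges of an $m\times n$ layer in decreasing order. Conditionally on the first $i$ edges, at least $(m-i)(n-i)$ of the other $mn-i$ join two isolated vertices, and the greedy algorithm \citep{kruskal} would accept any such edge next. We know of no other published proof of this theorem.

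A second route is available from matroid theory. \citet[Lemma~3.1]{soto} shows that in a uniformly dense matroid of rank $r$, the greedy algorithm accepts the $(i+1)$-st element of a uniformly random order with probability at least $1-i/r$. After checking that complete bipartite graphs are uniformly dense, one obtains an expected overlap above $1/2$. That constant is better than ours, but the argument again follows the greedy process and conditions on its history.

The tools we use are classical. That the heaviest edge at a vertex belongs to the MST goes back to \citet{boruvka}, and \citet{girrbach} used this fact to bound neural persistence by row and column maxima. Selecting one edge per vertex is also the device of \citet{korula} for the graphic secretary problem, and \citet{dughmi} use such reductions under pairwise independence. Removing one member of each bad pair is the deletion method \citep[Chapter~3]{alon}, and counting colliding pairs is standard in hashing \citep{carter}.

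\subsection{Contributions}

Our observation is that these tools make the sequential analysis unnecessary. Specifically, we give:
\begin{itemize}
\item A self-contained proof of the overlap theorem whose only probabilistic input is that two weights share a row with probability at most $1/m$.
\item A closed-form bound, from the same proof, which dominates the original sum.
\item Versions for layers that are random only within each column, where the original argument fails, and for sparse layers, where the previously stated bound is incorrect.
\end{itemize}

\section{Background \& Notation}

This section fixes the objects in the theorem and the probability space behind its expectation.

\subsection{Neural Persistence \& Magnitude Pruning}

A fully connected layer with $m$ inputs and $n$ outputs is a complete bipartite graph. We record the normalized magnitudes of its weights in an $m\times n$ matrix, so that rows and columns are vertices and entries are edges. Entries are taken to be distinct, any ties having been broken by an arbitrarily small random perturbation. The MST $T$ is the spanning tree with the largest sum of entries. It has
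\[
\alpha:=m+n-1
\]
edges, and their values are the thresholds at which components merge in the filtration defining neural persistence.

A mask that retains $T$ must keep at least $\alpha$ weights, so its compression ratio is at most the \emph{topologically critical} ratio $\eta_\tau=mn/\alpha$.\footnote{The same count gives $N/\alpha$ for any connected layer with $N$ edges. The dense, recurrent and convolutional formulas of \citet[Theorem~3.2]{bk} are the cases $N=mn$, $N=\ell^2$ with $m=n=\ell$, and $N=nf_1f_2$ for an $f_1\times f_2$ kernel.} At this ratio MP keeps the set $S$ of the $\alpha$ largest entries, and the \emph{fraction of overlap} is
\[
X:=\frac{|S\cap T|}{\alpha}.
\]

\subsection{Random Assignment of Weights}

Under \emph{random assignment}, all orderings of the edges by magnitude are equally likely. This is the case for i.i.d.\ weights, for example. \citet{bk} do not name a model, but this is the one their proof uses when it computes a probability as a ratio of numbers of edges. Some such assumption is necessary, as the bound can fail for a fixed matrix (Appendix~\ref{appx/examples}).

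\section{A Pair-Counting Perspective on Magnitude-Based Pruning}

We first describe the idea, and then state the theorem and two corollaries of its proof.

\subsection{Row Maxima \& Magnitude Pruning}

Only two facts are involved:
\begin{itemize}
\item The largest entry of each row belongs to $T$.
\item Under random assignment, the entries of any two given ranks share a row with probability at most $1/m$.
\end{itemize}
They combine as follows.

\medskip
\noindent
\framebox{\parbox{\dimexpr\linewidth-2\fboxsep-2\fboxrule}{\itshape
Take the $m$ largest entries, and whenever two of them share a row, discard the smaller. Those left are row maxima, so they lie in the MST. On average at least $m-\binom m2/m=(m+1)/2$ are left.}}

\subsection{Bounds on the Fraction of Overlap}

The outer inequality below, together with the case $j=1$, is the theorem of \citet{bk}.

\begin{theorem}
\label{thm:overlap}
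Consider a fully connected $m\times n$ layer under random assignment, and let $j=\min(m,n)$. If $j\ge2$, then
\[
\mathbb E[X]\;\ge\;\frac{m+1}{2(m+n-1)}\;\ge\;\frac1{m+n-1}\sum_{i=0}^{j}\frac{(m-i)(n-i)}{mn-i}.
\]
If $j=1$, then $X=1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{appx/proofs}.
\end{proof}

Transposing the matrix does not change $X$, so we may take $m\ge n$. The theorem then gives $\mathbb E[X]\ge(m+1)/(4m-2)>1/4$.

Because the proof looks only at pairs, it needs much less than random assignment. For instance, each output neuron may have its own distribution of weights.

\begin{corollary}
\label{cor:columns}
Theorem~\ref{thm:overlap} also holds if the layer is obtained from any fixed matrix with distinct entries by shuffling the entries within each column, uniformly and independently.
\end{corollary}
\begin{proof}
See Appendix~\ref{appx/proofs}.
\end{proof}

The count also applies to a layer that has already been pruned. The bound stated for this case in \citet[Corollary~3.4]{bk} is false (Appendix~\ref{appx/examples}), and the following can take its place.

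\begin{corollary}
\label{cor:sparse}
Consider a connected $m\times n$ layer with $N$ edges under random assignment, and let $d$ be the largest number of edges in a row. Then
\[
\mathbb E[X]>\frac{N}{2d\,(m+n-1)}.
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{appx/proofs}.
\end{proof}

\section{Numerical Comparison}

Table~\ref{tab:bounds} evaluates the two bounds of Theorem~\ref{thm:overlap} on the layer shapes of the MNIST network studied by \citet{bk}. The gain is largest for unbalanced layers: with $n$ fixed and $m\to\infty$, the original bound tends to $0$ and the closed form tends to $1/2$. These are values of the formulas, not measurements on trained networks.

\begin{table}[ht]
\centering
\caption{Lower bounds on $\mathbb E[X]$, rounded to three decimals.}
\label{tab:bounds}
\medskip
\begin{tabular}{lcc}
\toprule
Layer $(m,n)$ & Original sum & Closed form\\
\midrule
$(784,100)$ & 0.055 & 0.445\\
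$(100,100)$ & 0.170 & 0.254\\
$(100,10)$ & 0.049 & 0.463\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion \& Future Work}

The original proof is already short, so the simplification lies in what the argument depends on. That proof uses the correctness of the greedy algorithm, the conditional law of each edge given all heavier ones, and a running count of isolated vertices on both sides of the layer. The present proof uses one edge swap and one unconditional probability.

The two proofs also count different edges. In the setting of Corollary~\ref{cor:columns}, it can happen that only the heaviest edge ever joins two isolated vertices. The original count then falls short of the bound, while ours still proves it. On the other hand, pairs cannot be weakened to single weights: the bound can fail even when the entry of each rank has a uniformly random position. Both examples are in Appendix~\ref{appx/examples}.

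Finally, inequality~\eqref{eq:det} below holds for every matrix. An estimate of how often training places two large weights in the same row would therefore give an overlap guarantee for trained layers, with no appeal to random assignment.

\begin{thebibliography}{99}

\bibitem[Alon \& Spencer(2016)]{alon}
Alon, N. and Spencer, J.~H. \emph{The Probabilistic Method}. Wiley, 4th edition, 2016.

\bibitem[Balwani \& Krzyston(2022)]{bk}
Balwani, A. and Krzyston, J. Zeroth-order topological insights into iterative magnitude pruning. \emph{Topological, Algebraic, and Geometric Learning Workshops}, PMLR 196:6--16, 2022. Statement numbers refer to arXiv:2206.06563.

\bibitem[Bor\r{u}vka(1926)]{boruvka}
Bor\r{u}vka, O. O jist\'em probl\'emu minim\'aln\'{\i}m. \emph{Pr\'ace Moravsk\'e P\v{r}\'{\i}rodov\v{e}deck\'e Spole\v{c}nosti}, 3:37--58, 1926.

\bibitem[Carter \& Wegman(1979)]{carter}
Carter, J.~L. and Wegman, M.~N. Universal classes of hash functions. \emph{Journal of Computer and System Sciences}, 18:143--154, 1979.

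\bibitem[Dughmi et~al.(2023)]{dughmi}
Dughmi, S., Kalayci, Y.~H., and Patel, N. Limitations of stochastic selection with pairwise independent priors. arXiv:2310.05240, 2023.

\bibitem[Frankle \& Carbin(2019)]{frankle}
Frankle, J. and Carbin, M. The lottery ticket hypothesis: Finding sparse, trainable neural networks. \emph{ICLR}, 2019.

\bibitem[Girrbach et~al.(2023)]{girrbach}
Girrbach, L., Christensen, A., Winther, O., Akata, Z., and Koepke, A.~S. Addressing caveats of neural persistence with deep graph persistence. \emph{Transactions on Machine Learning Research}, 2023. arXiv:2307.10865.

\bibitem[Han et~al.(2015)]{han}
Han, S., Pool, J., Tran, J., and Dally, W. Learning both weights and connections for efficient neural networks. \emph{NeurIPS}, 2015.

\bibitem[Korula \& P\'al(2009)]{korula}
Korula, N. and P\'al, M. Algorithms for secretary problems on graphs and hypergraphs. \emph{ICALP}, 2009. arXiv:0807.1139.

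\bibitem[Kruskal(1956)]{kruskal}
Kruskal, J.~B. On the shortest spanning subtree of a graph and the traveling salesman problem. \emph{Proceedings of the American Mathematical Society}, 7:48--50, 1956.

\bibitem[Rieck et~al.(2019)]{rieck}
Rieck, B., Togninalli, M., Bock, C., Moor, M., Horn, M., Gumbsch, T., and Borgwardt, K. Neural persistence: A complexity measure for deep neural networks using algebraic topology. \emph{ICLR}, 2019. arXiv:1812.09764.

\bibitem[Soto(2010)]{soto}
Soto, J.~A. Matroid secretary problem in the random assignment model. arXiv:1007.2152, 2010.

\end{thebibliography}

\appendix

\section{Proofs}
\label{appx/proofs}

\begin{restated}
Consider a fully connected $m\times n$ layer under random assignment, and let $j=\min(m,n)$. If $j\ge2$, then
\[
\alpha\,\mathbb E[X]\;\ge\;\frac{m+1}{2}\;\ge\;\sum_{i=0}^{j}\frac{(m-i)(n-i)}{mn-i}.
\]
If $j=1$, then $X=1$.
\end{restated}

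\begin{proof}
If $j=1$, the layer is itself a tree and $S=T$. Let $j\ge2$.

The largest entry $e$ of a row lies in $T$. Otherwise the cycle in $T+e$ would contain a smaller entry of that row, and swapping it for $e$ would give a heavier spanning tree.

The $m$ largest entries lie in $S$. Let $C$ be the number of pairs of them that share a row. Discarding the smaller member of each such pair leaves only row maxima, so
\begin{equation}
\label{eq:det}
|S\cap T|\ge m-C.
\end{equation}
Each pair shares a row with probability $\frac{n-1}{mn-1}\le\frac1m$. Therefore
\[
\alpha\,\mathbb E[X]\;\ge\; m-\frac1m\binom m2\;=\;\frac{m+1}2\;=\;\sum_{i=0}^{m}\frac{m-i}{m}\;\ge\;\sum_{i=0}^{j}\frac{(m-i)(n-i)}{mn-i},
\]
where the last step uses $m(n-i)\le mn-i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:columns}]
Two entries of the same column never share a row, and two entries of different columns do so with probability $1/m$. The proof above uses nothing else about the distribution.
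\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
Let $k=\lfloor N/d\rfloor$. Since $d\le N\le md$, we have $1\le k\le m$. Apply the argument for~\eqref{eq:det} to the $k$ largest entries. Any two of them share a row with probability at most $\frac{d-1}{N-1}\le\frac dN\le\frac1k$, so
\[
\alpha\,\mathbb E[X]\ge k-\frac1k\binom k2=\frac{k+1}2>\frac N{2d}.\qedhere
\]
\end{proof}

\section{Examples on the Role of the Hypotheses}
\label{appx/examples}

None of these examples is needed for the proofs above.

\paragraph{An assumption on the weights is necessary.}
Let $m=n=100$, so that $\alpha=199$, and place the $210$ largest entries in a $14\times15$ block. Then $S\cap T$ is a forest on at most $29$ vertices, and
\[
|S\cap T|\le28<33.835=\sum_{i=0}^{100}\frac{(100-i)^2}{10^4}\le\sum_{i=0}^{100}\frac{(100-i)^2}{10^4-i}.
\]
Relabelling the rows and the columns uniformly and independently makes the position of each entry uniform and leaves $X$ unchanged. Uniformity of single positions is therefore not enough either.

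\paragraph{Isolated vertices do not give Corollary~\ref{cor:columns}.}
Let $m,n\ge2$ and place the $m$ largest entries in one column. After the first edge that column is no longer isolated, and after the first $m$ edges no row is. For every shuffle within columns, exactly one edge thus joins two previously isolated vertices, whereas $\sum_{i=0}^{j}(m-i)(n-i)/(mn-i)>1$.

\paragraph{The earlier bound for sparse layers.}
For a connected layer with $N=pmn\ge\alpha$ edges, \citet[Corollary~3.4]{bk} assert that
\[
\mathbb E[X]\ge\min\Bigl\{1,\ \frac1\alpha\sum_{i=0}^{j}\frac{(m-i)(n-i)}{N-i}\Bigr\}.
\]
Let $m=n=10$, take a path $v_1v_2\cdots v_{20}$ alternating between rows and columns, and add the edge $v_1v_4$. Here $N=20$ and $\alpha=19$. The sum is at least $385/20>19$, so the assertion is that $\mathbb E[X]=1$. However, $16$ of the $20$ edges are bridges, and every bridge lies in $T$. With probability $4/5$ the lightest edge is a bridge, and then $S$ omits an edge of $T$. Hence $\mathbb E[X]<1$.

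\end{document}
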